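# Sums of three or more Haar unitary matrices are contiguous to truncated unitary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine the full probability law of an equally weighted sum of a fixed number $L\ge3$ of independent $N\times N$ CUE matrices, up to an error that vanishes in total variation as $N\to\infty$. It is the law of the rescaled $N\times N$ corner of one CUE matrix of size $LN$, multiplied by an explicit function of linear statistics of the singular values. In particular, the two laws are mutually contiguous. This yields the asymptotic joint distributions of all the singular values and of all the complex eigenvalues, as well as Bessel, sine and Airy statistics for the singular values. For $L=2$ the two laws are asymptotically singular, and I compute the joint eigenvalue density of the sum exactly.

## I. INTRODUCTION

### A. Model

#### 1. Definition of the model

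The subject of this paper is the non-Hermitian random matrix
$$S=U_1+\dots+U_L ,$$
where the $U_l$ are independent $N\times N$ Haar unitary (CUE) matrices. Weights of equal modulus reduce to this case. The number $L$ is fixed throughout, and $q\equiv L-1$.

I compare $S$ with $T$, defined as $L$ times the upper left $N\times N$ block of a CUE matrix of size $LN$. The laws of $S$ and $T$ are denoted by $\mathbb P_N$ and $\mathbb Q_N$.

The second model is exactly solvable [2, 3]. Its density is proportional to
$$\det(L^2-T^\dagger T)^{(L-2)N},\qquad \|T\|<L. \tag{1}$$
With $\Delta$ the Vandermonde determinant, the joint probability density functions (JPDFs) of its singular values and eigenvalues are proportional to
$$\Delta(\sigma^2)^2\prod_i\sigma_i(L^2-\sigma_i^2)^{(L-2)N},\qquad |\Delta(z)|^2\prod_i(L^2-|z_i|^2)^{qN-1}. \tag{2}$$

#### 2. Linear statistics

Let $u_a$ be the Chebyshev polynomials defined by $u_{-1}=0$, $u_0=1$ and $\zeta u_a=\sqrt q\,(u_{a+1}+u_{a-1})$. On $I\equiv[-2\sqrt q,2\sqrt q]$ they obey
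$$|u_a|\le a+1,\qquad |u_{a+1}-u_{a-1}|\le2. \tag{3}$$
Put $\phi_k\equiv u_{2k}-u_{2k-2}$. For a matrix with singular values $\sigma_i$, define
$$X_k\equiv\sum_{i=1}^N\phi_k(\sigma_i)+(L-2)Nq^{-k},\qquad \delta_k\equiv q^{1-2k},$$
$$\Lambda_k\equiv\prod_{j=1}^k\frac1{\sqrt{1+\delta_j}}\exp\left(\frac{\delta_j}{1+\delta_j}\,\frac{X_j^2}{2j}\right).$$

### B. Motivation

#### 1. From mean densities to the JPDF

The matrix $S$ describes a superposition of random maximally entangled states. Jarosz [1] calculated its large-$N$ mean densities for arbitrary weights. He proposed as a research program to find the full JPDF, both for $S$ and for its products with Gaussian matrices.

For equal weights, free probability shows that $S$ and $T$ have the same limiting mean densities [4]. Convergence of the eigenvalue distribution was proved by Basak and Dembo [5], and a local law for bi-invariant matrices by Bao, Erdős and Schnelli [6].

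Several local statistics of invariant sums are also known, under hypotheses on the summands. Che and Landon [7] treated the bulk of Hermitian sums. Ahn [8] and Ji and Park [9] treated the edge. Che and Lopatto [10] treated the least singular value of a non-Hermitian sum.

These results concern particular observables. Exact formulas for the whole spectrum, such as those of [11], are $N$-fold oscillatory integrals. The aim here is a description that applies to every event at once.

#### 2. Analogy with random regular graphs

Two sequences of laws are *mutually contiguous* if they have the same sequences of events of vanishing probability. A classical theorem [12] states that a union of $L\ge3$ random perfect matchings, conditioned to be simple, is contiguous to the uniform $L$-regular graph. The likelihood ratio is a function of the short cycle counts.

Replacing CUE matrices by permutation matrices turns $S$ into a union of bipartite matchings. The corresponding version of $T$ is the configuration model. Theorem 1 is thus a unitary counterpart of that theorem, with the $X_k$ in place of the cycle counts. Its proof is different, and does not compute a second moment of the likelihood ratio.

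### C. Results

**Theorem 1.** *Fix $L\ge3$. Then, in the total variation norm,*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\big\|\mathbb P_N-\min(\Lambda_k,k)\,\mathbb Q_N\big\|=0. \tag{4}$$
*In particular, $\mathbb P_N$ and $\mathbb Q_N$ are mutually contiguous.*

**Corollary 1.** *Fix $L\ge3$. In the sense of (4):*

- *The joint law of the singular values of $S$ is the first (normalized) density in (2), times $\min(\Lambda_k,k)$.*
- *The joint law of the eigenvalues of $S$ is the second (normalized) density in (2), times $\mathbb E_{\mathbb Q_N}[\min(\Lambda_k,k)\mid z_1,\dots,z_N]$.*

*Moreover, for any independent random matrix $P$ with $N$ rows, $SP$ and $TP$ are mutually contiguous.*

**Corollary 2.** *Fix $L\ge3$. The rescaled singular values of $S$ have the same limiting point processes as those of $T$: Bessel at $0$, sine at each fixed point of $(0,2\sqrt q)$, and Airy at $2\sqrt q$. The variable*
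$$\left(\frac{2Lq^{1/4}N}{(L-2)^2}\right)^{2/3}\big(\|S\|-2\sqrt q\big)$$
*converges in law to the GUE Tracy–Widom distribution.*

The restriction $L\ge3$ in Theorem 1 is sharp.

**Theorem 2.** *For $L=2$, the laws $\mathbb P_N$ and $\mathbb Q_N$ are asymptotically mutually singular. For every $N$, the JPDF of the eigenvalues of $U_1+U_2$ is proportional to*
$$\frac{|\Delta(z)|^2}{\prod_i|z_i|}\int_{[0,1]^{N(N-1)/2}}\prod_{i=1}^N\Big(4\prod_{j\ne i}t_{ij}-|z_i|^2\Big)_+^{-1/2}\prod_{i<j}dt_{ij}. \tag{5}$$
*Here $t_{ji}=t_{ij}$, and the integrand is zero unless all the brackets are positive.*

### D. Plan of the paper

- **Section II** collects the probabilistic tools.
- **Section III** turns combinatorial "flows" on words into integration-by-parts formulas for $S$.
- **Section IV** is the core. It constructs flows which show that the logarithmic gradient of the density of $S$, after a negligible cutoff, agrees with that of (1) up to a relative error $O(1/N)$.
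- **Section V** deduces the results by a compactness argument.
- **Section VI** gives a summary and open problems.

## II. WORDS IN CUE MATRICES

### A. Notation and quoted results

Let $G$ be the group generated by letters $1,\dots,L$ subject to $l^2=e$. Its elements are reduced words, of length $|x|$. Let $h$ be the sum of the letters in the group algebra. At matrix size $n$, I evaluate
$$l\mapsto s_l=\begin{pmatrix}0&U_l\\U_l^\dagger&0\end{pmatrix},\qquad h\mapsto H=\begin{pmatrix}0&S\\S^\dagger&0\end{pmatrix}.$$
An element of the group algebra and its matrix share one symbol.

I write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm reg}$ for the norm in the regular representation, $|\cdot|_2$ for the $\ell^2$ norm of the coefficients, and $\mathrm{tr}$ for the normalized trace. Constants $C,c>0$ may depend on $L$, but not on the matrix size.

A matrix is *odd* if it anticommutes with $J=\mathrm{diag}(1_n,-1_n)$. On odd matrices, with the Hilbert–Schmidt norm, define the isometric involutions $\tau_l(Y)\equiv s_lYs_l$.

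I use the following published facts.

**(F1) Second-order freeness [13].** Traces of fixed nontrivial words in independent CUE matrices converge, with all moments, to a centered Gaussian family. For cyclically reduced $w,w'$, the limit of $\mathbb E\,\mathrm{Tr}\,w\,\overline{\mathrm{Tr}\,w'}$ is the number of cyclic rotations taking $w'$ to $w$.

Let $W$ be CUE, and let $a$ be deterministic, Hermitian and traceless, with a fixed spectral distribution. Then the $\mathrm{Tr}(aWaW^\dagger)^k$ converge, with all moments, to independent centered Gaussians of variances $k(\mathrm{tr}\,a^2)^{2k}$.

**(F2) Strong convergence and concentration [14, 15].** For fixed $f$, $\|f\|\to\|f\|_{\rm reg}$ in probability. A function of $(U_l)$ that is $1$-Lipschitz for the Hilbert–Schmidt distance deviates from its mean or median by $t$ with probability at most $Ce^{-cnt^2}$.

**(F3) Haagerup's inequality [16].** If $f$ is supported on words of length at most $m$, then $\|f\|_{\rm reg}\le C(m+1)^{3/2}|f|_2$. It applies to $G$ because the even words form a free subgroup of index two.

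**(F4) Expansion [17].** Let $V_1,V_2$ be independent CUE matrices. With probability tending to one, every matrix $A$ satisfies $\|A-\mathrm{tr}A\|_{\rm HS}\le C\sum_i\|[A,V_i]\|_{\rm HS}$.

**(F5) Metric entropy [18].** In the normalized Hilbert–Schmidt norm, $U(n)$ has an $\epsilon$-net of size $(C/\epsilon)^{n^2}$. The Hermitian unitaries have one of size $(n+1)(C/\epsilon)^{n^2/2}$. An $\epsilon$-ball has Haar measure at most $(C\epsilon)^{n^2}$.

### B. Fluctuations of the linear statistics

**Lemma 1.** *For $L\ge2$, the $X_k$ converge with all moments to independent centered Gaussians. The variances are $k$ under $\mathbb Q_N$ and $k(1+\delta_k)$ under $\mathbb P_N$.*

*Proof.* Let $\Pi$ be a projection of rank $N$ in $\mathbb C^{LN}$, let $a=L\Pi-1$, and let $W$ be unitary. Let $\sigma_i$ be the singular values of $L\Pi W\Pi$ on the range of $\Pi$.

Decompose the pair of projections $\Pi$, $W\Pi W^\dagger$ into blocks. On the $i$th two-dimensional block, $aWaW^\dagger$ has determinant $q^2$ and trace $\sigma_i^2-2q$. On the remaining $(L-2)N$ dimensions it is the identity. Hence
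$$\mathrm{Tr}(aWaW^\dagger)^k=q^kX_k .$$
Since $\mathrm{tr}\,a=0$ and $\mathrm{tr}\,a^2=q$, (F1) gives the claim for $\mathbb Q_N$.

For $\mathbb P_N$, take $W=\mathrm{diag}(U_1,\dots,U_L)$, and let $\Pi$ project onto the vectors with $L$ equal blocks. The trace becomes
$$\sum\mathrm{Tr}\,U_{a_1}U_{b_1}^\dagger\cdots U_{a_k}U_{b_k}^\dagger ,$$
summed over the $q^{2k}+q$ proper $L$-colorings of a $2k$-cycle. The $k$ even rotations of each word belong to this set, and the odd ones do not. By (F1), the limiting variance is $k(q^{2k}+q)$, and different $k$ are uncorrelated. ∎

From now on $L\ge3$, except in subsection V C.

### C. Interpolation in the matrix size

The next lemma is an instance of the polynomial method of [19].

**Lemma 2.** *Let $F$ be a linear combination of products of at most three factors $\mathrm{tr}\,v$ or $\mathrm{tr}\,Jv$, with total word length at most $m$ in each product. Let $n_0\ge Cm^4$. Suppose that $|\mathbb EF|\le A$ for all $n\ge n_0$, and that $\mathbb EF=O(n^{-2})$ as $n\to\infty$. Then*
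$$|\mathbb EF|\le CAm^8n_0^2n^{-2}\qquad(n\ge n_0).$$

*Proof.* By the Weingarten formula [20], $\prod_{j\le m}(1-j^2n^{-2})^m\,\mathbb EF$ is a polynomial $p(1/n)$ of degree $d\le Cm^2$. The prefactor lies in $[\frac12,1]$ for $n\ge n_0$.

The points $1/n$ are $n_0^{-2}$-dense in $[0,1/n_0]$. On this interval, Markov's inequality gives $\sup|p'|\le2d^2n_0\sup|p|$. As $n_0\ge4d^2$, it follows that $\sup|p|\le2A$, and then that $\sup|p''|\le2A(2d^2n_0)^2$. Finally, $p(0)=p'(0)=0$. ∎

Together with (F1), this gives, for all $n$,
$$|\mathbb E\,\mathrm{tr}\,w|\le C|w|^{16}n^{-2}\qquad(w\ne e). \tag{6}$$

### D. The good event

Let $\pi_{l,i}$ be the average of the reduced palindromes of length $2i+1$ that begin with $l$. Thus $|\pi_{l,i}|_2=q^{-i/2}$.

**Lemma 3.** *There are $C_0$ and $c_0\in(0,\frac14)$ such that the following hold, for all $l$ and $i$, on an event $\mathcal G_0$ of probability at least $1-Ce^{-n^{1/4}}$.*

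(a) *$\|\sum_l\tau_l\|\le L-c_0$.*

(b) *The sum of $q^{-i}\tau_{l_i}\cdots\tau_{l_1}$ over reduced words with prescribed first and last letters has norm at most $C_0e^{-c_0i}$.*

(c) *$\|\pi_{l,i}\|\le C_0e^{-c_0i}$.*

*Proof.* **(a)** Use the normalized Hilbert–Schmidt norm, and suppose that $\|\sum\tau_l\|>L-\epsilon^2$. The map $Y\mapsto iJY$ reverses the sign of the spectrum. So there is an odd Hermitian $Y$ of norm one that commutes with every $s_l$ up to $C\epsilon$.

The absolute value is a Hilbert–Schmidt contraction on Hermitian matrices, so the same holds for $|Y|$. Apply (F4) to $U_1U_3^\dagger$ and $U_2U_3^\dagger$. It shows that $|Y|$ is within $C\epsilon$ of the identity.

Hence the upper right block of $Y$ is within $C\epsilon$ of a unitary $V$, and each $V^\dagger U_l$ is within $C\epsilon$ of a Hermitian unitary. By (F5), the probability that such a $V$ exists is at most
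$$(C/\epsilon)^{n^2}\big[(n+1)(C\epsilon)^{n^2/2}\big]^3 .$$
This tends to zero for small $\epsilon$. Concentration then gives (a), with exponentially small failure probability.

**(b)** Let $M$ be the $L\times L$ matrix with entries $q^{-1}1_{l\ne l'}$. It fixes constant vectors and has norm $1/q$ on their complement. The compression of $\mathrm{diag}(\tau_l)$ to constant vectors is $L^{-1}\sum\tau_l$. So (a) implies $\|M\,\mathrm{diag}(\tau_l)M\|\le1-c$. Up to a bounded factor, the sums in (b) are entries of powers of $M\,\mathrm{diag}(\tau_l)$.

**(c)** By (b), $\|\pi_{l,i}\|\le C\sqrt n\,e^{-ci}$. This suffices for $i>a_0\log n$, where $a_0$ is a large constant.

For $1\le i\le a_0\log n$, put $p=\lceil a_0i^{-1}\log n\rceil$. The coefficients of $\pi_{l,i}$ are nonnegative and sum to one, so (6) gives
$$\mathbb E\|\pi_{l,i}\|^{2p}\le2n\big(\|\pi_{l,i}\|_{\rm reg}^{2p}+C(ip)^{16}n^{-2}\big).$$
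Take the $2p$-th root and use (F3). For large $n$ this yields $\mathbb E\|\pi_{l,i}\|\le Ce^{-i/(8a_0)}$.

The Lipschitz constant of $\|\pi_{l,i}\|$ is $O(\log n)$. A deviation of $n^{-1/4}$ therefore has probability at most $Ce^{-c\sqrt n/\log^2n}$. It remains to take $c_0\le1/(8a_0)$, so that $n^{-1/4}\le e^{-c_0i}$. ∎

By (F3), the bound (c) also holds in the regular representation.

In Section IV, I intersect $\mathcal G_0$ with finitely many fixed conditions of the form $\|f\|\le\|f\|_{\rm reg}+\epsilon$. One of them is $\|H\|\le2\sqrt q+\epsilon$, where $2\sqrt q+2\epsilon<L$. Call the resulting event $\mathcal G$. By (F2), it still fails with probability at most $Ce^{-n^{1/4}}$.

## III. FLOWS AND INTEGRATION BY PARTS

### A. Flows

The formalism below is modeled on Voiculescu's calculus of conjugate variables [21].

A *flow* $\theta$ is a finite linear combination of symbols $[x,l,y]$, with $x,y\in G$ and $l$ a letter. For any $2n\times2n$ matrix $E$, it defines a complex vector field $V_\theta(E)$ on $U(n)^L$. The symbol $[x,l,y]$ moves only $s_l$, by
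$$\delta s_l=Y-s_lYs_l,\qquad Y=(yEx)_{\rm odd}.$$
Let $\|V_\theta\|$ be the norm of the map $E\mapsto(\delta s_l)_l$ between Hilbert–Schmidt spaces.

Define the *source* and the *leading divergence* by linearity from
$$\partial[x,l,y]=x\otimes y-xl\otimes ly,$$
$$D[x,l,y]=\big(1-1_{|xl|<|x|}-1_{|ly|<|y|}\big)\,xly .$$
If $x\otimes y$ acts as $E\mapsto(yEx)_{\rm odd}$, then $V_\theta(E)$ moves $H$ by $\partial\theta(E)$.

**Lemma 4.** *With respect to Haar measure,*
$$\mathrm{div}\,V_\theta(E)=\mathrm{Tr}\,E\,(-nD\theta+R\theta),$$
*where $R\theta$ is a combination of terms $(\mathrm{Tr}\,v)\,w$ and $(\mathrm{Tr}\,Jv)\,Jw$ with $v\ne e$. Its coefficients do not depend on $n$.*

*Proof.* Embed $U(n)$ through $s_l$ in the odd Hermitian matrices, and let $E_\alpha$ be an orthonormal basis of that space. The tangent projection is $\frac12(1-\tau_l)$, and the mean curvature vector is $-\frac n2s_l$. Hence
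$$\mathrm{div}=-n\,\mathrm{Tr}(s_lY)+\sum_\alpha\mathrm{Tr}\big(E_\alpha\,d_{s_l}Y[E_\alpha-s_lE_\alpha s_l]\big).$$
Use the identity
$$\sum_\alpha\mathrm{Tr}(E_\alpha AE_\alpha B)=\tfrac12(\mathrm{Tr}A\,\mathrm{Tr}B-\mathrm{Tr}JA\,\mathrm{Tr}JB).$$
An occurrence $x=x'lx''$ of the letter $l$ contributes
$$\tfrac12\big[\mathrm{Tr}(x'')\,\mathrm{Tr}(Ex'y)-\mathrm{Tr}(lx'')\,\mathrm{Tr}(Ex'ly)\big],$$
together with the analogous terms containing $J$.

A trace of the empty word appears only if $x''=e$. It then gives $n\,\mathrm{Tr}(E\,xly)$, since $\mathrm{Tr}J=0$. Occurrences of $l$ in $y$ are treated symmetrically. ∎

### B. Regular series of flows

Call a series $\theta=\sum_{m\ge0}\theta_m$ of flows *regular* if:

- the words in $\theta_m$ have length at most $C(m+1)$;
- the absolute values of its coefficients sum to at most $C^{m+1}$;
- on $\mathcal G$, for every $n$, $\|V_{\theta_m}\|+\|D\theta_m\|\le Ce^{-cm}$.

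The series $\partial\theta$ and $D\theta$ then converge on $\mathcal G$.

Choose a fixed Lipschitz function $\chi\in[0,1]$ of $\|\sum\tau_l\|$ and $\|H\|$. It should equal $1$ on $\mathcal G$, and vanish unless $\|\sum\tau_l\|\le L-c_0/2$ and $\|H\|\le2\sqrt q+2\epsilon$.

At $n=N$, let $\tilde{\mathbb E}$ denote expectation under the normalized measure $\chi^2\,d\mathrm{Haar}$. The resulting law $\tilde{\mathbb P}_N$ of $S$ is bi-unitarily invariant, and $\|\tilde{\mathbb P}_N-\mathbb P_N\|\to0$.

**Lemma 5.** *Let $\theta$ be regular, and suppose that $\partial\theta(E)=\beta E_{\rm odd}$ on $\mathcal G$, with $\beta\in\{0,1\}$. For large $N$ there is a random matrix $Z$ with $\tilde{\mathbb E}\|Z\|_{\rm HS}^2\le CN$ such that, for all $E$ and all smooth $\psi$,*
$$\beta\,\tilde{\mathbb E}\,\partial_{E_{\rm odd}}\psi(H)=\tilde{\mathbb E}\big[\psi(H)\,\mathrm{Tr}\,E\,(N1_{\mathcal G}D\theta+Z)\big].$$
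*The constant depends on $\theta$ only through its regularity constants.*

*Proof.* **Step 1: the remainders.** Let $g$ be a polynomial of degree at most $m$ in the entries of the $U_l$ and their conjugates. Bounding the Casimir operator on tensor products gives
$$\|\nabla g\|_{L^2}\le Cm\sqrt n\,\|g\|_{L^2}. \tag{7}$$
Apply this to $g=\mathrm{div}V$, for a polynomial field $V$ of degree $O(m)$, and use $\mathbb E|g|^2=-\mathbb E\,V\bar g$. It follows that $\|\mathrm{div}V\|_{L^2}\le Cm\sqrt n\,\|V\|_{L^2}$.

Now sum over an orthonormal basis of matrices $E$. By Lemma 4,
$$n^{-2}\,\mathbb E\,\mathrm{tr}|R\theta_m|^2\le C(m+1)^2\,\mathbb E\big(\|V_{\theta_m}\|^2+\|D\theta_m\|^2\big).$$
Off $\mathcal G$, the two norms are at most $C^{m+1}$. For $n\ge n_0=C(m+1)^4$, the right side is therefore at most $C(m+1)^2e^{-2cm}$.

Every term of $n^{-2}\mathrm{tr}|R\theta_m|^2$ contains two normalized traces of nontrivial words. By (F1), its expectation is $O(n^{-2})$. Lemma 2 now gives
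$$\mathbb E\,\mathrm{tr}|R\theta_m|^2\le C(m+1)^{18}e^{-2cm}\qquad(n\ge n_0).$$
Put $m_*=\lceil\log^2N\rceil$. Summing over $m$,
$$\mathbb E\Big\|\sum_{m\le m_*}R\theta_m\Big\|_{\rm HS}^2\le CN. \tag{8}$$

**Step 2: making the source exact.** The map
$$\mathcal R(E)=\sum_{m\le m_*}\partial\theta_m(E)-\beta E_{\rm odd}$$
is a polynomial of degree $O(m_*)$. Its norm is at most $Ce^{-cm_*}$ on $\mathcal G$, and at most $C^{m_*}$ everywhere. So it is *negligible*, meaning smaller in $L^2$ than any power of $N$. By (7), its gradient is negligible too.

On the support of $\chi$, the field
$$\delta s_l=(1-\tau_l)\Big(L-\sum_k\tau_k\Big)^{-1}\mathcal R(E)$$
moves $H$ by exactly $\mathcal R(E)$. This field and its divergence are negligible there. Subtract it from $\sum_{m\le m_*}V_{\theta_m}(E)$, and call the result $W$. Then $W$ moves $H$ by exactly $\beta E_{\rm odd}$.

**Step 3: integration by parts.** The integral of $\mathrm{div}(\chi^2\psi(H)W)$ vanishes. The term containing $\nabla\chi$ is zero almost everywhere on $\mathcal G$, so its contribution to $\tilde{\mathbb E}\|Z\|^2_{\rm HS}$ is negligible. Replacing $\sum_{m\le m_*}D\theta_m$ by $1_{\mathcal G}D\theta$ also costs a negligible error. The only remaining contribution to $Z$ is bounded by (8). ∎

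## IV. THE LOGARITHMIC GRADIENT OF THE DENSITY

It is easy to find a flow with $\beta=1$, but its leading divergence is not a function of $H$. The task is to cancel the unwanted part by flows with $\beta=0$.

### A. Appending letters

A *kernel* $\kappa$ assigns to each letter $c$ a combination $\kappa_c$ of reduced words not beginning with $c$. For a word $x$ ending in $c$, put $x*\kappa=x\kappa_c$, and extend linearly. Write $|\kappa|_2=\max_c|\kappa_c|_2$. If all the appended words have the same length, then $|x*\kappa|_2\le|x|_2|\kappa|_2$.

Split $x$ according to its last letter into a row vector $\vec x$. A kernel then acts as an $L\times L$ matrix over the group algebra. In any representation, I give such vectors and matrices the maximal row sum of the norms of their entries. This norm is submultiplicative.

Let $r$ append one letter, chosen uniformly among the $q$ allowed ones. Then $\|r\|=1$.

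Let $\mathcal M$ be the space of combinations of nonempty words that become zero when the last letter of each word is deleted. For $x\in\mathcal M$,
$$xh=q\,x*r,\qquad (x*r^a)h=q\,x*r^{a+1}+x*r^{a-1}\quad(a\ge1).$$
Also, $x$ is orthogonal to every $y*r$. Consequently,
$$x\,u_a(h)=q^{a/2}\,x*r^a,\qquad \Big|\sum_a\lambda_a\,x\,u_a(h)\Big|_2^2=|x|_2^2\sum_a|\lambda_a|^2. \tag{9}$$

Let $\rho_b$ be the average of the $n_b$ words of length $b$, where $n_0=1$ and $n_b=Lq^{b-1}$ for $b\geq1$. Then
$$h\rho_0=L\rho_1,\qquad h\rho_b=q\rho_{b+1}+\rho_{b-1}\quad(b\ge1),$$
$$u_a(h)=q^{-a/2}\sum_{b\le a,\ b\equiv a\ (2)}n_b\rho_b . \tag{10}$$
These relations give two identities, valid on $\mathcal G$ for small $\epsilon$ and $x\in\mathcal M$:
$$\sum_{i\ge0}\rho_{2i+1}=\frac{(L-2)H}{L^2-H^2}, \tag{11}$$
$$\sum_{i\ge0}x*r^{2i}=x\,\gamma(H),\qquad \gamma(\zeta)\equiv\frac{qL}{L^2-\zeta^2}. \tag{12}$$

### B. Two elementary flows

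#### 1. The gauge flow

Put $\mathrm{Ga}(x\otimes y)=\sum_l[xl,l,y]$. Let $\langle x\rangle$ denote the coefficient of $e$ in $x$. Directly from the definitions,
$$\partial\,\mathrm{Ga}(x\otimes y)=\Box(x\otimes y)\equiv xh\otimes y-x\otimes hy,$$
$$D\,\mathrm{Ga}(x\otimes y)=\langle y\rangle x-\langle x\rangle y .$$

#### 2. The drain

For words $x,y$, choose $l_1$ uniformly among the letters different from the last letter of $x$ and the first letter of $y$. Such letters exist because $L\ge3$. Then choose $l_2\ne l_1$, $l_3\ne l_2$, and so on, uniformly. Let $\mathrm{Dr}_i(x\otimes y)$ be the average of
$$[\,xl_1\cdots l_i,\ l_{i+1},\ l_i\cdots l_1y\,],$$
and extend bilinearly.

The sources telescope, so by Lemma 3(b),
$$\sum_i\partial\,\mathrm{Dr}_i(x\otimes y)=x\otimes y\quad\text{on }\mathcal G .$$
The leading divergence of $\mathrm{Dr}_i(x\otimes y)$ is the average of the reduced words $x\,l_1\cdots l_{i+1}\cdots l_1\,y$.

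For $\theta=\mathrm{Dr}_i(x\otimes\rho_b)$, with $x$ any combination of nonempty words, Lemma 3(b, c) gives
$$\|V_\theta\|+\|D\theta\|\le Ce^{-c_0i}\|\vec x\|\quad\text{on }\mathcal G. \tag{13}$$

#### 3. Expansion of the drain

Take $b\ge1$. For $0\le j\le2i+2$, let $\mu_{ij}$ be the kernel giving the law of the first $j$ letters appended to $x$ in $D\,\mathrm{Dr}_i(x\otimes\rho_b)$. It does not depend on $b$. The letters after position $2i+2$ are appended by $r$.

By symmetry among the letters, the same kernels describe $b=0$ when $j\le2i+1$. Put
$$p\equiv2i+1-j\ge-1,\qquad d_{ij}\equiv q^{-p/2}(\mu_{ij}-\mu_{i,j-1}*r).$$
Then $x*d_{ij}\in\mathcal M$. Telescoping in $j$ and using (9) gives, for all $b\ge0$,
$$D\,\mathrm{Dr}_i(x\otimes\rho_b)=x*r^{2i+1+b}+\sum_{j=1}^{2i+2}q^{-b/2}\,(x*d_{ij})\,u_{b+p}(h). \tag{14}$$

For $j\le i+1$ one has $d_{ij}=0$. For $0\le p\le i$, the kernel $\mu_{ij}$ is $r^p$ followed by a uniform palindrome of length $2(i-p)+1$. For $p=-1$, it is an average of the elements $\pi_{l,i}\,l'$. Hence
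$$|d_{ij}|_2\le Cq^{-i/2},\qquad \|d_{ij}\|\le Ce^{-c_0i}. \tag{15}$$
The second bound holds on $\mathcal G_0$ and in the regular representation.

### C. A flow without a source

Fix an integer $K$ and put $c_a=(1-a/K)_+^2$. For $x\in\mathcal M$, define
$$A(x)=\sum_{a\ge0}c_a\,xu_a(h)\otimes u_a(h),$$
$$\Theta(x)=\mathrm{Ga}(A(x))-\sum_i\mathrm{Dr}_i(\Box A(x)).$$
By construction, $\partial\Theta(x)=0$ on $\mathcal G$.

The recurrence for $u_a$ gives $\Box A(x)=\sum_{a=0}^Kxu_a(h)\otimes\beta_a(h)$, where
$$\beta_a=\sqrt q\,\big[(c_{a+1}-c_a)(u_{a+1}-u_{a-1})+(c_{a+1}-2c_a+c_{a-1})u_{a-1}\big].$$
Let $\lambda_{a,p}$ be the polynomial obtained by expanding $\beta_a(h)$ in the $\rho_b$ and substituting $\rho_b\mapsto q^{-b/2}u_{b+p}$.

**Lemma 6.** *On $\mathcal G$,*
$$D\Theta(x)=x\,\gamma(H)-\sum_{i,j,a}q^{a/2}\,(x*r^a*d_{ij})\,\lambda_{a,p}(H). \tag{16}$$
*Moreover, $|\lambda_{a,p}|\le C(p+2)/K$ on $I$, with $C$ independent of $K$.*

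*Proof.* Write $A(x)=\sum A_{ab}(x*r^a)\otimes\rho_b$. Then $A_{0b}=1_{b=0}$. With $\alpha(r)=\sum_aA_{a0}r^a$, one has $D\,\mathrm{Ga}(A(x))=x*\alpha(r)$.

Consider the substitution $(x*r^a)\otimes\rho_b\mapsto r^{a+b}$. Under it, multiplication of either tensor factor by $h$ becomes multiplication by $qr+r^{-1}$, with two exceptions:

- In the first factor, the term $r^{-1}$ is absent at $a=0$.
- In the second factor, there is an extra $r-r^{-1}$ at $b=0$.

Therefore $\Box A(x)$ is sent to $-r^{-1}+(r^{-1}-r)\alpha(r)$.

Summing the first term of (14) over $i$ multiplies this by $r/(1-r^2)$, which gives $\alpha(r)-(1-r^2)^{-1}$. The term $\alpha(r)$ cancels the gauge contribution, and (12) yields $x\gamma(H)$. The other terms of (14) produce the sum in (16).

For the bound, (10) shows that the substitution defining $\lambda_{a,p}$ sends $u_a(h)$ to
$$\frac Lq\sum_{0\le k\le a/2}q^{-k}u_{a-2k+p},$$
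except that $L/q$ is replaced by $1$ in the term $2k=a$. By (3), the image of $u_{a-1}$ is $O(a+p+2)$ on $I$.

In the image of $u_{a+1}-u_{a-1}$, pair the terms with equal $k$. The pairs sum to $O(1)$, and the boundary terms are $O(p+2)$. Finally, the first differences of $c_a$ are at most $2/K$, and the second differences are at most $2/K^2$. ∎

Thus $x\gamma(H)$ has been traded for a sum of terms with small coefficients. Each of them is again an element of $\mathcal M$ times a function of $H$, so the procedure can be iterated.

### D. Convergence of the iteration

For complex $\zeta$, define the kernels
$$B_i(\zeta)=\gamma(\zeta)^{-1}\sum_{j,a}\lambda_{a,p}(\zeta)\,q^{a/2}\,r^a*d_{ij}.$$
They are polynomials in $\zeta$, and they map every nonempty word into $\mathcal M$.

**Lemma 7.** *One can choose $K$, $\eta>0$, a complex neighborhood $\mathcal U$ of $I$, and the conditions defining $\mathcal G$, so that on $\mathcal G$*
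$$\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}e^{\eta\sum_t(i_t+1)}\sup_{\zeta\in\mathcal U}\|B_{i_1}(\zeta)\cdots B_{i_k}(\zeta)\|\le C. \tag{17}$$

*Proof.* **Step 1: the regular representation.** Let $\zeta\in I$ and $x\in\mathcal M$. The orthogonality (9), together with (15) and Lemma 6, gives
$$|x*B_i(\zeta)|_2\le C_1K^{-1/2}(i+1)^2q^{-i/2}|x|_2 ,$$
with $C_1$ independent of $K$. Fix $K$ so large that $C_1K^{-1/2}\sum_i(i+1)^4q^{-i/2}\le\frac12$.

In a product of $k$ kernels, the first one maps into $\mathcal M$, so this estimate applies to the other $k-1$. The words in the product have length at most $(K+2)k\prod_t(i_t+1)$. By (F3),
$$\sum_{i_1,\dots,i_k}\sup_{\zeta\in I}\|B_{i_1}\cdots B_{i_k}\|_{\rm reg}\le C_K\,k^{3/2}2^{-k}.$$
Fix $k_0$ for which the right side is at most $\frac18$.

**Step 2: finite matrices.** On a small neighborhood of $I$, the $u_p$ grow at an arbitrarily small exponential rate. So (15) gives $\|B_i(\zeta)\|\le Ce^{-c_0i/2}$ there, on $\mathcal G_0$.

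Consider the part $k=k_0$ of (17), with $\eta\le c_0/4$. For a large fixed $i_*$, the tuples with $\max_ti_t>i_*$ contribute at most $\frac18$.

The remaining tuples give finitely many fixed polynomials in $\zeta$. Shrink $\mathcal U$ and $\eta$. Then include in $\mathcal G$ the conditions $\|f\|\le\|f\|_{\rm reg}+\epsilon$ for the entries of these polynomials, at a fine finite net of values of $\zeta$. For small $\epsilon$, these tuples contribute at most $\frac14$.

The part $k=k_0$ is thus less than $\frac12$. Submultiplicativity proves (17). ∎

I may also require that $\pm L\notin\overline{\mathcal U}$, and that a contour in $\mathcal U$ strictly encloses $[-2\sqrt q-2\epsilon,\,2\sqrt q+2\epsilon]$, with its interior contained in $\mathcal U$.

### E. The main estimate

**Proposition 1.** *For large $N$, the law $\tilde{\mathbb P}_N$ has a density $f_N$ with respect to $\mathbb Q_N$, and*
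$$\int\big|\nabla\sqrt{f_N}\big|^2\,d\mathbb Q_N\le CN. \tag{18}$$
*The gradient is the Euclidean gradient in the matrix entries.*

*Proof.* **Step 1: the basic flow.** The series $\sum_i\mathrm{Dr}_i(e\otimes e)$ is regular, with $\beta=1$. Its leading divergence is $\sum_i\pi_i$, where $\pi_i=L^{-1}\sum_l\pi_{l,i}$.

Telescope over the first $j$ letters of the palindrome, as in (14). This gives
$$\pi_i=\rho_{2i+1}+\sum_{j=2}^{2i+1}x_{ij}\,u_{2i+1-j}(h),$$
with $x_{ij}\in\mathcal M$ and, as in (15), $\|\vec x_{ij}\|\le Ce^{-c_0i}$. Put
$$x_i(\zeta)=\sum_jx_{ij}\,u_{2i+1-j}(\zeta),\qquad \Omega=\sum_i(\pi_i-\rho_{2i+1}).$$

**Step 2: the correcting flows.** Let $y_m(\zeta)\in\mathcal M$ be the sum of
$$x_{i_0}(\zeta)*B_{i_1}(\zeta)*\dots*B_{i_k}(\zeta)$$
over all $k\ge0$ and all indices with $i_0+\sum_{t\ge1}(i_t+1)=m$. By Lemma 7, $\|\vec y_m\|\le Ce^{-cm}$ on $\mathcal G$, uniformly in $\zeta\in\mathcal U$. The sum $y=\sum_my_m$ satisfies
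$$y-\sum_iy*B_i=\sum_ix_i. \tag{19}$$

Define
$$\theta_m(\zeta)=\gamma(\zeta)^{-1}\Big[\mathrm{Ga}(A(y_m))-\sum_{m'+i=m}\mathrm{Dr}_i(\Box A(y_{m'}))\Big].$$
Its words have length $O(m+1)$, and the absolute values of its coefficients sum to at most $C^{m+1}$. By (13), the series $\theta(\zeta)=\sum_m\theta_m(\zeta)$ is regular, uniformly in $\zeta$. It has $\beta=0$.

Lemma 5 therefore gives
$$\tilde{\mathbb E}\,\big\|\tilde{\mathbb E}[1_{\mathcal G}D\theta(\zeta)\mid H]\big\|_{\rm HS}^2\le C/N. \tag{20}$$

**Step 3: setting $\zeta=H$.** Multiply $D\theta(\zeta)$ on the right by $(\zeta-H)^{-1}$ and integrate over the contour. By Cauchy's theorem, an analytic function of $H$ standing on the right may be replaced under this integral by the same function of $\zeta$. Hence (16) and (19) give, on $\mathcal G$,
$$\frac1{2\pi i}\oint D\theta(\zeta)(\zeta-H)^{-1}d\zeta=\frac1{2\pi i}\oint\sum_ix_i(\zeta)(\zeta-H)^{-1}d\zeta=\Omega .$$
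The resolvent is a function of $H$, and it is bounded on the support of $\chi$. So (20) holds with $\Omega$ in place of $D\theta(\zeta)$.

**Step 4: conclusion.** Apply Lemma 5 to the flow of Step 1 and condition on $H$. By (11) and Step 3, for odd Hermitian $E$,
$$\tilde{\mathbb E}\,\partial_E\psi(H)=\tilde{\mathbb E}\Big[\psi(H)\,\mathrm{Tr}\,E\Big(\frac{(L-2)NH}{L^2-H^2}+Z'(H)\Big)\Big],$$
with $\tilde{\mathbb E}\|Z'\|_{\rm HS}^2\le CN$. The indicator of $\mathcal G$ has been removed at negligible cost. One may replace $Z'$ by its odd Hermitian part.

The distributional derivatives of $\tilde{\mathbb P}_N$ are thus finite measures, so $\tilde{\mathbb P}_N$ has a density. It is supported in a compact subset of $\{\|S\|<L\}$.

The first term in the parentheses is exactly minus the logarithmic gradient of (1). Therefore $\nabla f_N=-f_NZ'$, which gives (18). ∎

## V. THE JOINT DISTRIBUTIONS

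### A. Proof of Theorem 1 and Corollary 1

**Step 1: compactness.** Put $v_i=\sigma_i^2/L^2$ and $\nu=(L-2)N$. Let $p_j$ be the orthonormal Jacobi polynomials for the weight $(1-v)^\nu$ on $[0,1]$. For partitions $\lambda$ with at most $N$ parts, the functions
$$\Psi_\lambda=\frac{\det[p_{\lambda_i+N-i}(v_j)]}{\det[p_{N-i}(v_j)]}$$
are symmetric polynomials of degree $|\lambda|$. They form an orthonormal basis of the bi-invariant functions in $L^2(\mathbb Q_N)$.

By the Jacobi differential equation, they diagonalize the form
$$\mathcal E(F,F')=\mathbb E_{\mathbb Q_N}\sum_iv_i(1-v_i)\,\partial_{v_i}F\,\partial_{v_i}F',$$
with eigenvalues
$$e_\lambda=\sum_i\lambda_i(\lambda_i+2N-2i+\nu+1)\ge N|\lambda| .$$

For $F_N=\sqrt{f_N}$, Proposition 1 gives $\mathcal E(F_N,F_N)\le CN$. Let $\Pi_j$ be the projection onto degrees at most $j$. By Bessel's inequality,
$$\|F_N-\Pi_jF_N\|_{L^2(\mathbb Q_N)}^2\le C/j, \tag{21}$$
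uniformly in $N$.

**Step 2: identification of the limit.** For $N\ge j$, one has $\Pi_jF_N=g_{j,N}(X_1,\dots,X_j)$, for a polynomial $g_{j,N}$ of degree at most $j$. Let $\mathsf g$ and $\mathsf g'$ be the Gaussian product measures of Lemma 1, for $\mathbb Q_N$ and $\mathbb P_N$ respectively.

Under $\mathbb Q_N$, the Gram matrices of the monomials in the $X_k$ converge to nondegenerate limits. So the coefficients of $g_{j,N}$ are bounded in $N$. Every subsequence therefore has a further subsequence along which $g_{j,N}\to g_j$ for all $j$. By (21), the $g_j$ converge in $L^2(\mathsf g)$ to some $g$.

Let $\psi$ be a bounded continuous function of finitely many $X_k$. Letting $N\to\infty$ and then $j\to\infty$ in $\tilde{\mathbb E}\psi=\mathbb E_{\mathbb Q_N}[F_N^2\psi]$ gives
$$\int\psi\,d\mathsf g'=\int\psi\,g^2\,d\mathsf g .$$
Thus $g^2=\Lambda\equiv d\mathsf g'/d\mathsf g$. The $\Lambda_k$ are the corresponding finite-dimensional likelihood ratios, so $\Lambda_k\to\Lambda$ in $L^1(\mathsf g)$.

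**Step 3: total variation.** Along the subsequence, (21) and Lemma 1 give
$$\limsup_N\|f_N-\min(\Lambda_k,k)\|_{L^1(\mathbb Q_N)}\le Cj^{-1/2}+\|g_j^2-\min(\Lambda_k,k)\|_{L^1(\mathsf g)}.$$
As $j\to\infty$, the right side tends to $\|\Lambda-\min(\Lambda_k,k)\|_{L^1(\mathsf g)}$. This bound does not depend on the subsequence, and it vanishes as $k\to\infty$. Since $\|\tilde{\mathbb P}_N-\mathbb P_N\|\to0$, this proves (4).

The function $\min(\Lambda_k,k)$ is bounded above by $k$ and below by $\prod_{j\ge1}(1+\delta_j)^{-1/2}>0$. This gives contiguity in both directions.

Corollary 1 follows because measurable maps, and multiplication by an independent matrix, do not increase total variation. ∎

**Remark 1.** The total variation distance between $S$ and $T$ tends to $\frac12\int|\Lambda-1|\,d\mathsf g$. This number lies strictly between $0$ and $1$, and tends to $0$ as $L\to\infty$.

**Remark 2.** The lower bound on $\Lambda_k$ shows that, uniformly over all events $\mathcal A$,
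$$\mathbb P_N(\mathcal A)\ge\prod_{j\ge1}(1+\delta_j)^{-1/2}\,\mathbb Q_N(\mathcal A)-o(1).$$

### B. Proof of Corollary 2

Under $\mathbb Q_N$, the stated limits follow from the known asymptotics of the Jacobi kernel [3, 22]. These include convergence of all moments of local linear statistics. By (4), it suffices to show that the local process is asymptotically independent of the $X_k$ under $\mathbb Q_N$.

Let $F$ be a product of statistics $\sum_ig(\kappa_N(\sigma_i-\sigma_0))$, with $g$ smooth and compactly supported. Here $\kappa_N=N^{2/3}$ at the soft edge and $\kappa_N=N$ otherwise. At the hard edge, take the support of $g$ in $(0,\infty)$.

I claim that $\mathbb E[F\Psi_\lambda]\to0$ for every $\lambda\ne\emptyset$. Start from
$$e_\lambda\,\mathbb E[F\Psi_\lambda]=\frac14\sum_k\mathbb E\Big[\frac{\partial\Psi_\lambda}{\partial X_k}\sum_i(L^2-\sigma_i^2)\,\phi_k'(\sigma_i)\,\frac{\partial F}{\partial\sigma_i}\Big].$$
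As in Step 2 above, $\partial\Psi_\lambda/\partial X_k$ is a combination of the $\Psi_\mu$ with $|\mu|<|\lambda|$. Its coefficients and moments are bounded. There are three cases.

- At the soft edge, the right side is $O(N^{2/3})$.
- At the hard edge, it is $O(1)$, because $\phi_k'(\sigma)=O(\sigma)$.
- In the bulk, it equals $N$ times a bounded combination of the $\mathbb E[\dot F\Psi_\mu]$, plus $O(1)$. Here $\dot F$ is the derivative of $F$ under translation of the local process. The terms with $\mu\ne\emptyset$ tend to zero by induction on $|\lambda|$. The term with $\mu=\emptyset$ tends to zero because the sine process is translation invariant.

Since $e_\lambda\ge N$, the claim follows. All joint moments therefore factorize in the limit. The limiting laws are determined by their moments, so independence holds.

For the statement about $\|S\|$, contiguity also rules out singular values escaping to the right on the scale $N^{-2/3}$. The scaling constant is read off from the edge of the limiting density $L\sqrt{4q-\sigma^2}\big/\big(\pi(L^2-\sigma^2)\big)$. ∎

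### C. Proof of Theorem 2

For $L=2$, all the $\delta_k$ equal $1$. By Lemma 1, as $N\to\infty$ and then $k\to\infty$, the statistic $k^{-1}\sum_{j\le k}X_j^2/j$ tends to $1$ under $\mathbb Q_N$ and to $2$ under $\mathbb P_N$. This proves asymptotic singularity.

For (5), I use the relation of Kieburg and Kösters [23]. Let a bi-invariant matrix have a density, and let $v_i$ be its squared singular values. Its eigenvalue JPDF is $|\Delta(z)|^2g(|z_1|^2,\dots,|z_N|^2)$, where
$$\int g(y)\prod_jy_j^{s_j}\,dy\ \propto\ \mathcal S(s)\equiv\mathbb E\,\frac{\det[v_i^{s_j}]}{\Delta(v)\Delta(s)}.$$
Up to normalization, $\mathcal S$ is multiplicative for independent factors. For a Ginibre matrix, it is proportional to $\prod_j\Gamma(s_j+1)$.

The product of $\frac12(U_1+U_2)$ and an independent standard Ginibre matrix has the Bures–Hall density [24], proportional to
$$\prod_{i<j}\frac{(v_i-v_j)^2}{v_i+v_j}\prod_iv_i^{-1/2}e^{-v_i}.$$
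To compute its transform, apply Schur's Pfaffian identity, then de Bruijn's formula, then Schur's identity again. The required double integral is
$$\int_0^\infty\!\!\int_0^\infty\frac{v-v'}{v+v'}\,v^{s-\frac12}v'^{\,s'-\frac12}e^{-v-v'}dv\,dv'=\frac{s-s'}{s+s'+1}\,\Gamma(s+\tfrac12)\,\Gamma(s'+\tfrac12).$$
Dividing the result by the Ginibre factor gives, for $\frac12(U_1+U_2)$,
$$\mathcal S(s)\propto\prod_j\frac{\Gamma(s_j+\frac12)}{\Gamma(s_j+1)}\prod_{i<j}\frac1{s_i+s_j+1}.$$

This is the Mellin transform of the image of the measure
$$\prod_i\frac{db_i}{\sqrt{b_i(1-b_i)}}\prod_{i<j}dt_{ij}$$
on the unit cube, under the map $y_i=b_i\prod_{j\ne i}t_{ij}$. Uniqueness of Mellin transforms and rescaling by $2$ yield (5). ∎

## VI. CONCLUSIONS

### A. Summary

- For equal weights and fixed $L\ge3$, formula (4) gives the law of the whole matrix $S$, up to a vanishing error in total variation.
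- Any property that holds with probability tending to one for $T$ holds for $S$, and conversely. This covers eigenvalues, singular values and eigenvectors jointly, as well as products with independent matrices.
- For $L=2$ the comparison fails, and the eigenvalue JPDF is given exactly by (5).

The proof uses neither a local law nor Dyson Brownian motion. Its main ingredient is the source-free flow of Lemma 6, whose iteration controls conditional expectations given $S$ to order $1/N$.

### B. Open problems

- **Unequal weights.** These are not covered. The construction in Section IV uses the symmetry among the letters. The weights at which the spectral disk of [1] opens into an annulus deserve particular attention.
- **Growing $L$.** My estimates are not uniform in $L$. A uniform version would determine how many summands make $S/\sqrt L$ close to a Ginibre matrix in total variation.
- **Orthogonal matrices.** An analogue of Theorem 1 for the orthogonal group would give access to the real eigenvalues of the sum.
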